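# The exact stepsize threshold of a golden ratio algorithm without global Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu, Cho and Xiao combined the golden ratio algorithm with the stepsizes $\lambda_n=\min\{\lambda_{n-1},\,\mu\|x_n-x_{n-1}\|/\|F(x_n)-F(x_{n-1})\|\}$. They proved convergence for globally Lipschitz $F$ and $\mu<\varphi/2$, where $\varphi$ is the golden ratio. We ask how much of this result survives when the global Lipschitz condition, which the rule never mentions, is removed. For convex composite minimization with a locally Lipschitz gradient, the algorithm always converges if and only if $\mu\le 1/\varphi$. For every larger $\mu$ it diverges on $f(x)=\cosh x$ from an open set of starting points. For locally Lipschitz monotone variational inequalities, and more generally under a Minty condition, we prove convergence for $\mu<(\varphi+3)^{-1/2}\approx0.465$. The best earlier constant for a rule of this form is $1/(2\varphi)\approx0.309$. Finally, local Lipschitz continuity cannot be replaced by any weaker modulus of continuity, because the iterates may then converge to a non-solution. For unconstrained problems and $\mu$ below our bounds, this happens only if $\lambda_n/\lambda_{n-1}\to1/\varphi$.

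## 1. Introduction

This paper concerns the *variational inequality problem*

$$
\text{Find } x^*\in\mathbb R^m \text{ such that } \langle F(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0,\quad\forall x\in\mathbb R^m, \tag{VIP}
$$

where $F:\mathbb R^m\to\mathbb R^m$ is continuous and $g:\mathbb R^m\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. The solution set $S$ is assumed to be nonempty. If $g$ is the indicator function of a closed convex set, (VIP) is the classical variational inequality. If $F=\nabla f$ with $f:\mathbb R^m\to\mathbb R$ convex and differentiable, it is the *convex composite problem*

$$
\min_{x\in\mathbb R^m}J(x)=f(x)+g(x). \tag{1}
$$

Malitsky's golden ratio algorithm [5] solves (VIP) with one value of $F$ and one proximal step per iteration. Its adaptive version needs only local Lipschitz continuity, and its stepsize involves two earlier stepsizes and a squared difference quotient; see also [1, 3]. Hieu, Cho and Xiao [4] proposed the simpler rule

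$$
\lambda_n=\min\left\{\lambda_{n-1},\ \frac{\mu\|x_n-x_{n-1}\|}{\|F(x_n)-F(x_{n-1})\|}\right\}. \tag{2}
$$

They proved convergence for globally Lipschitz $F$ and $\mu<\varphi/2\approx0.809$, where $\varphi=\frac{1+\sqrt5}{2}$. Their proof uses the Lipschitz condition only to keep $\lambda_n$ away from zero, and their second test problem does not satisfy it. One might therefore expect the condition to be a mere convenience. Is it?

The closest result we know is due to Soe, Tam and Vetrivel [10]. For monotone, locally Lipschitz operators they study (2) with $\rho\lambda_{n-1}$, $\rho>1$, in place of $\lambda_{n-1}$, and with a general averaging parameter. When that parameter is $\varphi$, their condition [10, (4.7)] implies

$$
\mu<\frac{\beta\eta}{2(\eta+\beta/\varphi^2)}\quad\text{for some }\beta,\eta>0\text{ with }\beta+\eta=\varphi .
$$

By the Cauchy–Schwarz inequality this forces $\mu<1/(2\varphi)$, however close $\rho$ is to $1$. Sufficient conditions of a similar kind are known for adaptive gradient methods [6, 7] and for forward-reflected-backward splitting [9]. To our knowledge, it was not known whether any part of the range $\mu<\varphi/2$ is really lost under local Lipschitz continuity.

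We prove the following results.

* For problem (1) with a locally Lipschitz gradient, the exact range of convergence is $0<\mu\le1/\varphi$ (Theorems 3.2 and 3.3). The endpoint is twice the bound above. It is smaller than the value $\mu=0.45\varphi\approx0.728$ used in the experiments of [4].
* For general locally Lipschitz operators satisfying a Minty condition, the algorithm converges when $\mu<(\varphi+3)^{-1/2}$ (Theorem 2.4). A growth factor $\rho>1$ close to $1$ is also allowed. We do not determine the exact threshold for this larger class.
* For every $\mu>0$ and every modulus of continuity weaker than Lipschitz, the algorithm can converge to a non-solution (Theorem 4.1). For $g=0$ we identify the only way in which this can happen (Theorem 4.2).

The difficulty is that $\lambda_n/\lambda_{n-1}$ may be anywhere in $(0,1]$, whereas the usual energy inequality is useful only when this ratio is not small. For the exact result we use two energies that do not involve the distance to a solution. Each is bounded by the same convex combination of their previous values, with weight $\lambda_n/\lambda_{n-1}$. Hence their maximum does not increase.

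Section 2 states the algorithm and treats general operators. Section 3 establishes the exact threshold for problem (1). Section 4 considers operators that are not locally Lipschitz.

## 2. The golden ratio algorithm with locally Lipschitz operators

Throughout the paper we write $a=1/\varphi$, so that

$$
a+a^2=1,\qquad 1+a=\varphi,\qquad 2a-1=a^3 .
$$

We use standard properties of subdifferentials and proximal mappings [2]. The method is the second algorithm of [4], started in $\operatorname{dom}g$.

**Algorithm 2.1** (Golden ratio algorithm with nonincreasing stepsizes).

**Initialization:** Choose $x_0,x_1,\bar x_0\in\operatorname{dom}g$, $\lambda_0>0$ and $\mu>0$.

**Iterative Steps:** For $n\ge1$, compute $\lambda_n$ by (2), where a quotient with zero denominator is $+\infty$, and set

$$
\bar x_n=a^2x_n+a\bar x_{n-1},\qquad x_{n+1}=\operatorname{prox}_{\lambda_ng}\big(\bar x_n-\lambda_nF(x_n)\big).
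$$

All the points $x_n,\bar x_n$ lie in $\operatorname{dom}g$. We consider two conditions on the problem.

(MC) $\ \langle F(x),x-x^*\rangle+g(x)-g(x^*)\ge0$ for all $x\in\operatorname{dom}g$ and $x^*\in S$.

(LL) $\ F$ is Lipschitz continuous on every bounded set.

The Minty condition (MC) holds if $F$ is monotone. It also holds if $g$ is an indicator function and $F$ is pseudomonotone.

We put

$$
u_n=x_{n+1}-\bar x_n,\quad d_n=x_{n+1}-x_n,\quad \theta_n=\frac{\lambda_n}{\lambda_{n-1}},\quad e_n=\lambda_n\big(F(x_n)-F(x_{n-1})\big).
$$

For $n\ge1$ the algorithm gives

$$
\bar x_{n+1}=\bar x_n+a^2u_n,\qquad d_n=u_n-au_{n-1}, \tag{3}
$$

$$
0<\theta_n\le1,\qquad \|e_n\|\le\mu\|d_{n-1}\|,\quad\text{with equality if }\theta_n<1. \tag{4}
$$

The proximal step means that $\xi_{n+1}:=-u_n/\lambda_n-F(x_n)\in\partial g(x_{n+1})$ for $n\geq 1$. For $n\ge2$ let $v_n=-\lambda_n(F(x_n)+\xi_n)$. Then

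$$
v_n=\theta_nu_{n-1}-e_n,\qquad v_n-u_n=\lambda_n(\xi_{n+1}-\xi_n). \tag{5}
$$

For $n\ge1$ and a given $x^*\in S$, define

$$
b_n=\lambda_n\big[g(\bar x_n)-g(x_{n+1})+\langle\xi_{n+1},u_n\rangle\big],\qquad E_n=\varphi^2\|\bar x_{n+1}-x^*\|^2,
$$

$$
\Psi_n=\langle F(x_n),x_n-x^*\rangle+g(x_n)-g(x^*).
$$

The subgradient inequality gives $b_n\ge0$, and (MC) gives $\Psi_n\ge0$. Whenever an index $n\ge2$ is fixed, we abbreviate

$$
U=\|u_{n-1}\|,\qquad D=\|d_{n-1}\|,\qquad W=\|u_{n-2}\|.
$$

Two lemmas prepare the first theorem. Inequality (8) below is the basic estimate of [5]. Inequalities (6) and (7) show that the proximal step does no harm; a comparison of this kind is used for the proximal gradient method in [7].

**Lemma 2.2.** *For every $n\ge2$,*

$$
\|d_n\|\le\|v_n-au_{n-1}\|, \tag{6}
$$

$$
\|u_n\|^2+2b_n\le\|v_n\|^2+2a\theta_nb_{n-1}, \tag{7}
$$

$$
E_n+2\lambda_n\Psi_n\le E_{n-1}-\varphi\|u_n\|^2+2\langle v_n,d_n\rangle. \tag{8}
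$$

*Proof.* By (5) and the monotonicity of $\partial g$, we have $\langle v_n-u_n,d_n\rangle\ge0$. Since $v_n-au_{n-1}=d_n+(v_n-u_n)$, this gives (6).

Next, $g(\bar x_n)\le a^2g(x_n)+ag(\bar x_{n-1})$ and $g(x_n)-g(x_{n+1})\le-\langle\xi_n,d_n\rangle$. Therefore

$$
\begin{aligned}
\frac{b_n}{\lambda_n}&\le a\big[g(\bar x_{n-1})-g(x_n)\big]+g(x_n)-g(x_{n+1})+\langle\xi_{n+1},u_n\rangle\\
&\le\frac{ab_{n-1}}{\lambda_{n-1}}-\langle\xi_n,au_{n-1}+d_n\rangle+\langle\xi_{n+1},u_n\rangle .
\end{aligned}
$$

By (3) and (5), this says that $b_n\le a\theta_nb_{n-1}+\langle v_n-u_n,u_n\rangle$. Since $2\langle v_n-u_n,u_n\rangle\le\|v_n\|^2-\|u_n\|^2$, we obtain (7).

Finally, $g(x_n)-g(x^*)\le-\langle\xi_n,d_n\rangle+\langle\xi_{n+1},x_{n+1}-x^*\rangle$, so that

$$
\lambda_n\Psi_n\le-\langle u_n,x_{n+1}-x^*\rangle+\langle v_n,d_n\rangle .
$$

By (3) and $2-a^2=\varphi$, we also have $E_n-E_{n-1}=2\langle u_n,x_{n+1}-x^*\rangle-\varphi\|u_n\|^2$. These two relations give (8). $\square$

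Set $K_n=E_n+\frac\varphi2\|d_n\|^2$. Substituting $u_n=d_n+au_{n-1}$, we find

$$
\begin{aligned}
-\varphi\|u_n\|^2+2\langle v_n,d_n\rangle&=-\varphi\|d_n\|^2-aU^2+2\langle v_n-u_{n-1},d_n\rangle\\
&\le-\tfrac\varphi2\|d_n\|^2-aU^2+2a\|v_n-u_{n-1}\|^2 .
\end{aligned}
$$

Hence (4), (5) and (8) yield

$$
K_n+2\lambda_n\Psi_n\le K_{n-1}-aU^2-\tfrac\varphi2D^2+2a\big(|1-\theta_n|U+\mu D\big)^2. \tag{9}
$$

The next lemma collects the standard part of the convergence argument, as in [4, 5].

**Lemma 2.3.** *Assume* (MC).

(a) *If $\sum\|u_n\|^2<\infty$, then $\|x_n-x^*\|$ converges for every $x^*\in S$. If also $\inf\lambda_n>0$, then $\{x_n\}$ converges to a point of $S$.*

(b) *If $\mu<\varphi/2$ and $\inf\lambda_n>0$, then $\sum\|u_n\|^2<\infty$.*

(c) *If* (LL) *holds and $\{x_n\}$ is bounded, then $\inf\lambda_n>0$.*

*Proof.* (a) By (3), $\sum\|d_n\|^2<\infty$. The last term of (9) is thus summable, and $K_n$ converges. Since $d_n\to0$ and $x_n-\bar x_n=au_{n-1}\to0$, the sequence $\|x_n-x^*\|$ converges.

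If $\inf\lambda_n>0$, then $\xi_{n+1}+F(x_n)\to0$. The graph of $\partial g$ is closed, so a cluster point $p$ of $\{x_n\}$ satisfies $-F(p)\in\partial g(p)$, that is, $p\in S$. Taking $x^*=p$ gives $x_n\to p$.

(b) By the Cauchy–Schwarz inequality, the last term of (9) is at most

$$
\big(4(1-\theta_n)^2+4a^2\mu^2\big)\big(\tfrac a2U^2+\tfrac\varphi2D^2\big).
$$

Here $\theta_n\to1$ and $4a^2\mu^2<1$. Thus $K_n\le K_{n-1}-\frac a2\|u_{n-1}\|^2$ for all large $n$.

(c) If $L>0$ is a Lipschitz constant of $F$ on a ball containing $\{x_n\}$, then $\lambda_n\ge\min\{\lambda_0,\mu/L\}$. $\square$

We can now state the first result. Put

$$
\mu_0=\frac1{\sqrt{\varphi+3}}=0.4653\ldots
$$

**Theorem 2.4.** *Assume* (MC) *and $0<\mu<\mu_0$. Then $\sum\|u_n\|^2<\infty$. If* (LL) *also holds, the sequence $\{x_n\}$ of Algorithm 2.1 converges to a solution of* (VIP).

*Proof.* Since $\varphi-a=1$ and $u_n=d_n+au_{n-1}$, inequality (8) gives

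$$
\begin{aligned}
E_n+a\|u_n\|^2&\le E_{n-1}-a^2U^2-\|d_n\|^2+2\langle v_n-au_{n-1},d_n\rangle\\
&\le E_{n-1}-a^2U^2+\|v_n-au_{n-1}\|^2 .
\end{aligned}
$$

Add $\varphi$ times the square of (6) and $a$ times (7). With

$$
Q_n=E_n+2a\|u_n\|^2+\varphi\|d_n\|^2+2ab_n
$$

and $\varphi^2+a=2\varphi$, we obtain

$$
\begin{aligned}
Q_n&\le E_{n-1}-a^2U^2+\varphi^2\|v_n-au_{n-1}\|^2+a\|v_n\|^2+2a^2\theta_nb_{n-1}\\
&=E_{n-1}+aU^2+2\varphi\langle v_n,v_n-u_{n-1}\rangle+2a^2\theta_nb_{n-1}\\
&\le Q_{n-1}-aU^2-\varphi D^2+2\varphi\langle v_n,v_n-u_{n-1}\rangle .
\end{aligned} \tag{10}
$$

By (4) and (5),

$$
\langle v_n,v_n-u_{n-1}\rangle=\theta_n(\theta_n-1)U^2+(1-2\theta_n)\langle e_n,u_{n-1}\rangle+\|e_n\|^2\le\mu UD+\mu^2D^2. \tag{11}
$$

Consequently,

$$
Q_n\le Q_{n-1}-\big[aU^2-2\varphi\mu UD+\varphi(1-2\mu^2)D^2\big].
$$

The quadratic form in brackets has determinant $1-(\varphi+3)\mu^2>0$, so it is positive definite. Since $Q_n\ge0$, we get $\sum\|u_n\|^2<\infty$. Parts (a) and (c) of Lemma 2.3 give the remaining assertion. $\square$

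**Remark 1.** Suppose that $\lambda_{n-1}$ in (2) is replaced by $\rho\lambda_{n-1}$ with $1<\rho\le\varphi$, as in [10]. Then (6)–(10) and Lemma 2.3(a), (c) remain valid. The right side of (11) becomes $\rho(\rho-1)U^2+(2\rho-1)\mu UD+\mu^2D^2$. Hence, for each $\mu<\mu_0$, Theorem 2.4 holds for all $\rho$ sufficiently close to $1$.

## 3. The exact threshold for convex composite minimization

In this section we assume:

(CG) $\ F=\nabla f$, where $f:\mathbb R^m\to\mathbb R$ is convex and continuously differentiable.

Then (MC) holds and $S$ is the set of minimizers of $J=f+g$. Let $J_*$ be the minimum value.

### 3.1. The convergence of Algorithm 2.1 for $\mu\le1/\varphi$

For $n\ge1$ put $H_n=\lambda_n\big(J(\bar x_n)-J_*\big)\ge0$. Weighting the objective gap by the stepsize follows Malitsky and Mishchenko [6]. Our two energies are

$$
A_n=\|u_n\|^2+\|d_n\|^2,\qquad B_n=a\big(\|u_n\|^2+2b_n\big)+2a^2\|u_{n-1}\|^2+2\varphi H_n .
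$$

The following lemma is the main estimate of the paper. It uses no Lipschitz condition.

**Lemma 3.1.** *Assume* (CG) *and $0<\mu\le1/\varphi$. Then, for every $n\ge2$,*

$$
\max\{A_n,B_n\}\le(1-\theta_n)A_{n-1}+\theta_nB_{n-1}-a(a^2-\mu^2)\|d_{n-1}\|^2. \tag{12}
$$

*In particular, $\{u_n\}$ and $\{d_n\}$ are bounded. If $\mu<1/\varphi$, then $\sum\|u_n\|^2<\infty$.*

*Proof.* Fix $n\ge2$. Write $\theta,v,e$ for $\theta_n,v_n,e_n$, and $u,b,H$ for $u_{n-1},b_{n-1},H_{n-1}$. Put $t=\langle v,u\rangle$ and $\Delta=(a^2-\mu^2)D^2\ge0$. In this notation,

$$
A_{n-1}=U^2+D^2,\qquad B_{n-1}=aU^2+2a^2W^2+2ab+2\varphi H,
$$

and (4) gives

$$
\|e\|\le aD,\qquad \|e\|^2\le a^2D^2-\Delta. \tag{13}
$$

By (3), $aD\le aU+a^2W$. Since $a+a^2=1$, convexity of the square gives

$$
a^2D^2\le aU^2+a^2W^2. \tag{14}
$$

We have $-v/\lambda_n\in\partial J(x_n)$ and $u=x_n-\bar x_{n-1}$. Thus $t\le\lambda_n\big(J(\bar x_{n-1})-J(x_n)\big)$. Together with $J(x_n)\ge J_*$ and $J(\bar x_n)\le a^2J(x_n)+aJ(\bar x_{n-1})$, this yields

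$$
t\le\theta H\le H,\qquad H_n\le\theta H-a^2t. \tag{15}
$$

*Estimate of $A_n$.* Since $e=\theta u-v$, we have $\|v\|^2=\|e\|^2+2\theta t-\theta^2U^2$. By (6), (7) and $b_n\ge0$,

$$
\begin{aligned}
A_n&\le\|v\|^2+\|v-au\|^2+2a\theta b\\
&=2\|e\|^2+(4-2a)\theta t-2a(1-\theta)t+(a^2-2\theta^2)U^2+2a\theta b .
\end{aligned}
$$

In the second term we use $t\le H$. In the third we use $-t=\langle e,u\rangle-\theta U^2\le aUD-\theta U^2$. The coefficient of $U^2$ becomes $a^2-2\theta^2-2a\theta(1-\theta)$, which is at most $a^2-2a\theta$. Hence (13) gives

$$
\begin{aligned}
A_n\le{}&(1-\theta)\big[2a^2D^2+2a^2UD+a^2U^2\big]\\
&+\theta\big[2a^2D^2+(a^2-2a)U^2+2ab+(4-2a)H\big]-2\Delta .
\end{aligned}
$$

Because $1-2a^2=a^3$, the first bracket equals $A_{n-1}-a(U-aD)^2$. By (14), the second bracket is at most $a^2U^2+2a^2W^2+2ab+(4-2a)H$. This is at most $B_{n-1}$, since $4-2a<2\varphi$. So $A_n$ satisfies the bound in (12).

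*Estimate of $B_n$.* By (7), (15) and $2a^2-a=a^4$,

$$
\begin{aligned}
B_n&\le a\|v\|^2-2at+2a^2U^2+\theta(2a^2b+2\varphi H)\\
&=a\|v-u\|^2+a^4U^2+\theta(2a^2b+2\varphi H).
\end{aligned}
$$

Since $u-v=(1-\theta)u+e$ and $(1-\theta)^2\le1-\theta$, it follows from (13) that

$$
\|v-u\|^2\le(1-\theta)(U+aD)^2+\theta a^2D^2-\Delta .
$$

Therefore

$$
B_n\le(1-\theta)\big[a(U+aD)^2+a^4U^2\big]+\theta\big[a^3D^2+a^4U^2+2a^2b+2\varphi H\big]-a\Delta .
$$

By the Cauchy–Schwarz inequality, the first bracket is at most $(a+a^3+a^4)(U^2+D^2)=A_{n-1}$. By (14), the second is at most $(a^2+a^4)U^2+a^3W^2+2a^2b+2\varphi H$. This is at most $B_{n-1}$, since $a^2+a^4<a^2+a^3=a$. Inequality (12) is proved.

The right side of (12) is at most $\max\{A_{n-1},B_{n-1}\}-a\Delta$. Hence $\{A_n\}$ is bounded, and $\sum\|d_n\|^2<\infty$ if $\mu<a$. In that case $\sum\|u_n\|^2<\infty$ as well, because (3) gives $\|u_n\|^2\le a\|u_{n-1}\|^2+\varphi^2\|d_n\|^2$. $\square$

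For $\mu<1/\varphi$, convergence under (LL) now follows from Lemma 2.3. The next proof also covers the endpoint, where Lemma 3.1 gives only bounded increments.

**Theorem 3.2.** *Assume* (CG), (LL) *and $0<\mu\le1/\varphi$. Then $\inf\lambda_n>0$, and the sequence $\{x_n\}$ of Algorithm 2.1 converges to a solution of problem* (1).

*Proof.* By Lemma 2.3(a), (b), it suffices to show that $\inf\lambda_n>0$. Suppose instead that $\lambda_n\to0$. By Lemma 3.1, there is $\Gamma>0$ with $\mu\|d_n\|\le\Gamma$ for all $n$. Fix $x^*\in S$ and put

$$
p_n=F(x_n)-F(x^*),\qquad P_n=\lambda_n\Psi_n\ge0,\qquad s_n=\min\{\lambda_n\|p_n\|,\Gamma\}.
$$

We first claim that, for every $\varepsilon>0$,

$$
s_n^2\le\varepsilon P_n\quad\text{for all large }n. \tag{16}
$$

The function $h(y)=f(x^*+y)-f(x^*)-\langle F(x^*),y\rangle$ is convex and nonnegative, and $\nabla h(x_n-x^*)=p_n$. Since $x^*\in S$, we have

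$$
\Psi_n\ge\langle p_n,x_n-x^*\rangle\ge\langle p_n,y\rangle-h(y),\quad\forall y\in\mathbb R^m .
$$

Given $R>0$, condition (LL) provides $L_R>0$ such that $h(y)\le\frac{L_R}2\|y\|^2$ for $\|y\|\le R$. Take $y$ in the direction of $p_n$, with length $\min\{R,\|p_n\|/L_R\}$. This gives $\Psi_n\ge\frac12\min\{R\|p_n\|,\|p_n\|^2/L_R\}$, and so

$$
P_n\ge\frac{s_n^2}2\min\left\{\frac R\Gamma,\ \frac1{\lambda_nL_R}\right\}.
$$

Choosing $R=2\Gamma/\varepsilon$ and using $\lambda_n\to0$ proves (16).

We now apply (9). If $\theta_n=1$, then $2a\mu^2\le\varphi/2$ gives

$$
K_n+aU^2+2P_n\le K_{n-1}.
$$

If $\theta_n<1$, we use $U\le aW+D$ and $1+\mu\le\varphi$. Since $2a^2<1$, there is an absolute constant $C$ such that

$$
K_n+aU^2+2P_n\le K_{n-1}+2a(aW+\varphi D)^2\le K_{n-1}+aW^2+CD^2 .
$$

In this case equality holds in (4), so

$$
\mu D=\lambda_n\|p_n-p_{n-1}\|\le\lambda_n\|p_n\|+\lambda_{n-1}\|p_{n-1}\|.
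$$

Since also $\mu D\le\Gamma$, we get $\mu D\le s_n+s_{n-1}$. By (16), $CD^2\le P_n+P_{n-1}$ if $n$ is large.

In both cases, for all large $n$,

$$
K_n+a\|u_{n-1}\|^2+P_n\le K_{n-1}+a\|u_{n-2}\|^2+P_{n-1}.
$$

Thus $\{\bar x_n\}$ is bounded, and so is $x_n=\bar x_{n-1}+u_{n-1}$. Lemma 2.3(c) now contradicts $\lambda_n\to0$. $\square$

### 3.2. The divergence of Algorithm 2.1 for $\mu>1/\varphi$

A single analytic, strongly convex function of one variable shows that the range in Theorem 3.2 cannot be enlarged.

**Theorem 3.3.** *Let $m=1$, $g=0$ and $f(x)=\cosh x$. For every $\mu>1/\varphi$ and every $\lambda_0>0$, there is a nonempty open set of starting points $(x_0,x_1,\bar x_0)\in\mathbb R^3$ for which Algorithm 2.1 gives $|x_n|\to\infty$.*

*Proof.* Here $F=\sinh$. Put $y_n=(-1)^nx_n$ and $z_n=(-1)^{n+1}u_n$. By (3) and $u_n=-\lambda_nF(x_n)$,

$$
z_n=\lambda_n\sinh y_n,\qquad y_{n+1}=-y_n+z_n+az_{n-1}\qquad(n\ge1).
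$$

If $y_n,y_{n-1}>0$, the second term in (2) is

$$
q_n=\frac{\mu(y_n+y_{n-1})}{\sinh y_n+\sinh y_{n-1}} .
$$

If moreover $\lambda_n=q_n$, then $z_n=\mu(y_n+y_{n-1})-\eta_n$, where $\eta_n=q_n\sinh y_{n-1}$. The vector $Y_n=(y_n,y_{n-1},z_{n-1})^T$ then satisfies

$$
Y_{n+1}=MY_n-\eta_n\begin{pmatrix}1\\0\\1\end{pmatrix},\qquad M=\begin{pmatrix}\mu-1&\mu&a\\1&0&0\\\mu&\mu&0\end{pmatrix}. \tag{17}
$$

The characteristic polynomial of $M$ is $(\zeta+1)(\zeta^2-\mu\zeta-a\mu)$. Its quadratic factor equals $1-\mu\varphi<0$ at $\zeta=1$, so it has a root $r>1$. The other two eigenvalues, $-1$ and $\mu-r<0$, have modulus less than $r$. Hence $\|M^k\|\le Cr^k$ for some $C$ and all $k\ge0$. An eigenvector for $r$ is $w=(r,\,1,\,\mu(r+1)/r)^T$.

Let $\varepsilon=\frac14\min\{r-1,1\}$ and $T_k=Tr^{k-1}$. Choose $T\ge1/\varepsilon$ so large that

$$
\frac{\mu(r+2)T}{\sinh T}<\lambda_0,\qquad 2r(r+2)e^{-2\varepsilon T}<1,\qquad C\Big(\frac1T+\sqrt2\,\mu(r+2)\sum_{k\ge1}e^{-2\varepsilon T_k}\Big)\le\varepsilon. \tag{18}
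$$

The map $(x_0,x_1,\bar x_0)\mapsto Y_1$ is a linear bijection. So the condition $\|Y_1-Tw\|<1$ defines a nonempty open set of starting points. For these we prove by induction that

$$
\|Y_k-T_kw\|\le\varepsilon T_k\qquad(k\ge1). \tag{19}
$$

This holds for $k=1$. Suppose that it holds for $1\le k\le n$. For these $k$,

$$
y_{k-1}>0,\qquad y_k\ge T_k,\qquad y_k-y_{k-1}\ge2\varepsilon T_k,\qquad y_k+y_{k-1}\le(r+2)T_k .
$$

In particular, $\sinh y_{k-1}/\sinh y_k\le e^{-2\varepsilon T_k}$. The first two conditions in (18) give $q_1<\lambda_0$ and

$$
\frac{q_k}{q_{k-1}}\le r(r+2)\,\frac{2\sinh y_{k-1}}{\sinh y_k}<1\qquad(2\le k\le n).
$$

Hence $\lambda_k=q_k$ for $1\le k\le n$. So (17) holds at these indices, with $0\le\eta_k\le\mu(r+2)T_ke^{-2\varepsilon T_k}$. By the last condition in (18),

$$
\|Y_{n+1}-T_{n+1}w\|\le Cr^n+\sqrt2\,C\sum_{k=1}^nr^{n-k}\eta_k\le\varepsilon T_{n+1}.
$$

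This proves (19), and therefore $|x_n|=y_n\ge Tr^{n-1}\to\infty$. $\square$

**Corollary 3.4.** *Algorithm 2.1 converges to a solution for every problem satisfying* (CG) *and* (LL)*, and for every initialization, if and only if $\mu\le1/\varphi$. This holds in each dimension $m\ge1$.*

*Proof.* Combine Theorems 3.2 and 3.3. For $m>1$, take $f(x)=\sum_i\cosh x^{(i)}$ and start on a coordinate axis. $\square$

**Remark 2.** Along the divergent sequences, the second term in (2) is always the smaller one. Theorem 3.3 therefore remains true with any growth factor $\rho\ge1$. In particular, with averaging parameter $\varphi$, the constant in the rule of [10] cannot be raised above $1/\varphi$.

## 4. The golden ratio algorithm without local Lipschitz continuity

Adaptive proximal gradient methods still converge when the gradient is only locally Hölder continuous [8]. Algorithm 2.1 behaves differently. For $g=0$, relation (3) reads

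$$
d_n=-\lambda_{n-1}\big(\theta_nF(x_n)-aF(x_{n-1})\big)\qquad(n\ge2). \tag{20}
$$

If $\theta_n$ is close to $1/\varphi$, the iterate can be almost stationary although $F(x_n)$ is not small. The next theorem shows that this situation can persist.

**Theorem 4.1.** *Let $\mu>0$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a continuous, strongly monotone $F:\mathbb R\to\mathbb R$ with*

$$
|F(x)-F(y)|\le\mu|x-y|+2\mu\,\omega(|x-y|),\quad\forall x,y\in\mathbb R,
$$

*and there is an initialization for which Algorithm 2.1 with $g=0$ converges to a point that does not solve* (VIP).

*Proof.* For $n\ge1$ choose $0<\delta_n\le4^{-n}/(1+\mu)$ such that $\omega(t)\ge4^nt$ on $[0,\delta_n]$. Let $z_0=1$ and $z_n=az_{n-1}+\delta_{n+1}$, so that $z_n\ge a^n$. For $n\ge0$ define

$$
x_n=\sum_{k>n}\delta_k,\qquad F_n=\prod_{k>n}\Big(1+\frac{\mu\delta_k}{z_k}\Big),\qquad\lambda_n=\frac{z_n}{F_n}.
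$$

Since $\sum_{k\ge1}(\varphi/4)^k<\ln2$, we have $1\le F_n\le2$ and $F_n\to1$. Moreover, for $n\ge1$,

$$
\frac{F_{n-1}-F_n}{x_{n-1}-x_n}=\frac\mu{\lambda_n},\qquad\frac{\lambda_n}{\lambda_{n-1}}=a+\frac{\delta_{n+1}+\mu\delta_n}{z_{n-1}}\le a+\frac14<1. \tag{21}
$$

Set $F(x_n)=F_n$ and $F(0)=1$. Interpolate linearly on each interval $[x_n,x_{n-1}]$, and extend $F$ with slope $\mu$ outside $[0,x_0]$. Since $a^n/2\le\lambda_n\le\lambda_0\le1$, the slope on $[x_n,x_{n-1}]$ lies in $[\mu,2\mu\varphi^n]$. Thus $F$ is continuous and strongly monotone. For $t=|x-y|$,

$$
|F(x)-F(y)|\le\mu t+2\mu\sum_{n\ge1}\varphi^n\min\{t,\delta_n\}\le\mu t+2\mu\,\omega(t)\sum_{n\ge1}(\varphi/4)^n\le\mu t+2\mu\,\omega(t).
$$

Start the algorithm from $x_0,x_1,\lambda_0$ and $\bar x_0=x_1+1$, so that $u_0=-z_0$. Suppose that it has produced $x_{n-1},x_n,\lambda_{n-1}$ and $u_{n-1}=-z_{n-1}$. By (21), rule (2) selects $\lambda_n$. Then $u_n=-\lambda_nF_n=-z_n$ and $d_n=-z_n+az_{n-1}=-\delta_{n+1}$, so the next iterate is $x_{n+1}$. The iterates therefore converge to $0$, while $F(0)=1$. $\square$

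This operator is the derivative of a strongly convex function. Hence (LL) cannot be replaced by a weaker modulus of continuity in Theorem 2.4 or in Theorem 3.2.

In the example, $\lambda_n/\lambda_{n-1}\to1/\varphi$. Our last result shows that this behaviour is necessary for failure.

**Theorem 4.2.** *Let $g=0$ and let $F$ be merely continuous. Assume either* (MC) *and $\mu<\mu_0$, or* (CG) *and $\mu<1/\varphi$. Then the sequence $\{x_n\}$ of Algorithm 2.1 converges. If its limit is not a solution, then*

$$
\lim_{n\to\infty}\frac{\lambda_n}{\lambda_{n-1}}=\frac1\varphi .
$$

*Proof.* By Theorem 2.4 or Lemma 3.1, $\sum\|u_n\|^2<\infty$. By Lemma 2.3(a), $\{x_n\}$ is bounded, and it converges to a solution as soon as one cluster point lies in $S$.

Suppose that no cluster point lies in $S$. Then $\|F(x_n)\|\ge\kappa$ for some $\kappa>0$ and all large $n$. Since $\lambda_n\|F(x_n)\|=\|u_n\|\to0$, we have $\lambda_n\to0$. So $\theta_n<1$ for infinitely many $n$. Also $\gamma_n:=\|F(x_n)-F(x_{n-1})\|\to0$, because $d_n\to0$ and $F$ is uniformly continuous on bounded sets.

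Let $n$ be large and $\theta_{n+1}<1$. By (4), $\mu\|d_n\|=\lambda_{n+1}\gamma_{n+1}\le\lambda_{n-1}\gamma_{n+1}$. Then (20) gives

$$
\kappa\,|\theta_n-a|\le a\gamma_n+\frac{\gamma_{n+1}}\mu . \tag{22}
$$

The right side tends to zero. Hence there is $N$ such that, for $n\ge N$, the inequality $\theta_{n+1}<1$ implies $\theta_n<1$. Backward induction from arbitrarily large indices shows that $\theta_n<1$ for every $n\ge N$.

So (22) holds for all large $n$, and $\theta_n\to a$. It follows that $\sum\lambda_n<\infty$. By (20), $\sum\|d_n\|<\infty$, and $\{x_n\}$ converges. $\square$

**Remark 3.** The first algorithm of [4] prescribes diminishing, non-summable stepsizes. Without (LL), rule (2) may produce diminishing stepsizes by itself. In the setting of Theorem 4.2, these lead to a solution whenever they are non-summable, and in fact whenever their ratios do not tend to $1/\varphi$.

## 5. Conclusions

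The global Lipschitz condition in [4] is needed for the full range $\mu<\varphi/2$. For convex composite problems with locally Lipschitz gradients, the exact range is $\mu\le1/\varphi$. Under any weaker modulus of continuity, no value of $\mu$ guarantees convergence to a solution.

For locally Lipschitz monotone operators that need not be gradients, Theorems 2.4 and 3.3 place the threshold between $(\varphi+3)^{-1/2}\approx0.465$ and $1/\varphi\approx0.618$. Its exact value remains open. The proof of Lemma 3.1 uses the objective function only through (15), and we do not know a substitute for these two inequalities for general monotone operators.
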